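# Robust Target-Set Certification: The Exact Worst-Case Price of Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified sequential study may have to certify that an effect is positive under each of $M$ target mixtures. Hait (2026) showed that a level-$\alpha$, power-one procedure needs at least $T^*\log(1/\alpha)$ observations on average, where $T^*$ is the characteristic time, and gave sufficient conditions for first-order attainment. We show that the sharp worst-case cost is
$$T^*\left(\sqrt{\log(1/\alpha)}+\sqrt{\log M}\right)^2,$$
with leading constant one as $\alpha\to0$, uniformly in $M$. The upper bound is nonasymptotic and holds for every target set and every Gaussian alternative. It is achieved by a proportionally fair allocation that uses neither estimates of the target gaps nor forced exploration, and the number of strata enters only additively. The lower bound holds for suitable target sets against all adaptive procedures, including those that know the alternative. For bounded outcomes with unknown laws, the same lower bound holds with the $\mathrm{KL}_{\inf}$ characteristic time. An explicit finite-sample-valid betting procedure matches it when signals are weak and variances are bounded below.

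## 1 Introduction

When the composition of a deployment population is uncertain, one may ask that a treatment or system be better under every mixture of strata in a prespecified convex set. The null hypothesis is then a union over the $M$ vertices of the set. By the intersection–union principle (Berger 1982), each vertex can be tested at the full level $\alpha$. Validity therefore needs no multiplicity correction. Whether the sample size also escapes one is a separate question.

The information bound of Hait (2026, Theorem 6.15) has no multiplicity term. It states that a procedure with level $\alpha$ and power $1-\beta$ satisfies
$$\mathbb E\tau\ge T^*\operatorname{kl}(1-\beta,\alpha). \tag{1.1}$$
Proposition 6.17 of that paper derives first-order attainment from assumed properties of the allocation and the boundary. Its Section 12.6 leaves open a matching analysis for a concrete bounded-data procedure.

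General pure-exploration theory gives first-order attainment in the Gaussian model when the problem is fixed and $\alpha\to0$ (Garivier and Kaufmann 2016; Degenne, Koolen, and Ménard 2019). It is also known that combinatorial identification can incur a cost logarithmic in the number of comparisons (Chen et al. 2017). The first kind of result does not describe large target sets. The second determines their cost only up to constants and a further logarithmic factor. This paper finds the exact worst-case cost.

1. First, we give an allocation rule that competes with the gap-aware oracle without knowing or estimating the gaps.
2. Second, we prove a finite-sample upper bound with leading term $T^*(\sqrt{\log(1/\alpha)}+\sqrt{\log(eM)})^2$ at every Gaussian instance with $T^*\ge1$.
3. Third, we construct target sets on which (1.1) improves to this same quantity, under the same validity requirement. It can be twice the value obtained by putting $\alpha/M$ in (1.1).
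4. Fourth, we carry both bounds over to bounded outcomes with unknown variances.

## 2 Robust certification and the characteristic time

There are $J$ strata. Observations from stratum $j$ are i.i.d. with law $P_j$, mean $\delta_j$ and variance $\sigma_j^2>0$. The target set is $\mathcal Q=\operatorname{conv}\{q^{(1)},\dots,q^{(M)}\}$, where each $q^{(m)}$ is a probability vector. Strata with zero weight in every target are discarded. The target gaps are $g_m=q^{(m)}\cdot\delta$. The alternative is $\min_mg_m>0$ and the null is $\min_mg_m\le0$.

A procedure selects strata using past data and independent randomization. It stops after $\tau$ observations and may then certify. It has *level $\alpha$* if it certifies with probability at most $\alpha$ under every null law. It is *$(\alpha,\beta)$-valid at $P$* if it also certifies with probability at least $1-\beta$ under $P$.

In the **Gaussian model**, $P_j=N(\delta_j,\sigma_j^2)$ with known variances. For $w$ in the probability simplex, with $0/0=0$, put
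$$V_m(w)=\sum_j\frac{(q_j^{(m)})^2\sigma_j^2}{w_j},\qquad T_G^*=\min_w\max_m\frac{2V_m(w)}{g_m^2}. \tag{2.1}$$
In the **bounded model**, the $P_j$ are unknown laws on $[-1,1]$, and
$$\frac1{T^*_{\rm KL}}=\sup_w\min_m\inf\Big\{\sum_jw_j\mathrm{KL}(P_j\Vert P_j'):\ \sum_jq_j^{(m)}\,\mathbb E_{P'_j}D\le0\Big\}, \tag{2.2}$$
where the $P_j'$ range over laws on $[-1,1]$. We write $T^*$ for the characteristic time of the model under discussion. The change-of-measure bound (1.1) holds in both.

Throughout, $\alpha\le1/e$ and
$$L=\log(1/\alpha),\qquad \ell=\log(eM),\qquad \kappa=\sqrt{\ell/L},\qquad \Lambda=(\sqrt L+\sqrt\ell)^2 .$$
Note that $\Lambda=(1+\kappa)(L+\ell/\kappa)\ge4$ and $1+\kappa=\sqrt{\Lambda/L}$. For $T\ge1$, define the remainder
$$R(T)=(1+\kappa)\{\log\Lambda+3\log\log(T\Lambda)+5\}. \tag{2.3}$$
It is $o(\Lambda)$ when $\Lambda\to\infty$ and $\log\log(eT)=o(\sqrt{L\Lambda})$. The letter $C$ denotes a universal constant that may change between occurrences.

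## 3 Gap-free allocation and evidence accumulation

### 3.1 Proportionally fair shared allocation

For a probability vector $p$ on the targets with positive entries, choose
$$w(p)\in\arg\min_w\sum_mp_m\log V_m(w). \tag{3.1}$$
This is a convex program, and its solutions have positive coordinates. Dividing $V_m$ by $g_m^2$ would only add a constant to the objective, so the rule has no use for the gaps.

**Lemma 3.1 (Gap-free oracle inequality).** *For every alternative and every $p$, the signal-to-noise ratios $\mu_m=g_m/\sqrt{V_m(w(p))}$ satisfy*
$$\sum_m\frac{p_m}{\mu_m^2}\le\frac{T_G^*}2. \tag{3.2}$$

The oracle allocation makes every $\mu_m^{-2}$ at most $T_G^*/2$. Rule (3.1) achieves this on $p$-average, for all alternatives at once. It remains to direct $p$ toward the targets whose evidence is lagging.

### 3.2 One shared betting scale

Fix the grid of bets and prior weights
$$\lambda_i=2e^{-i/\sqrt\Lambda},\qquad \nu_i=\frac{\sqrt\Lambda}{(i+\sqrt\Lambda)(i+1+\sqrt\Lambda)},\qquad i=0,1,\dots$$
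The weights sum to one. Start with wealths $W_{m,0}=1$. Round $t$ has three steps.

1. Set $p_{m,t}\propto W_{m,t-1}^{-\kappa}$ and compute $w(p_t)$.
2. Collect data and form positive factors $E_{m,t}(i)$, as specified for each model in Sections 4 and 5. Put
$$F_t(i)=\Big\{\sum_mp_{m,t}E_{m,t}(i)^{-\kappa}\Big\}^{-1/\kappa}.$$
3. With the probability weights $\nu_t(i)\propto\nu_i\prod_{s<t}F_s(i)$, set
$$W_{m,t}=W_{m,t-1}\sum_i\nu_t(i)E_{m,t}(i).$$

The procedure certifies at the first round $N$ with $\min_mW_{m,N}\ge1/\alpha$. Below, $\mathbb E_{t-1}$ denotes expectation given the earlier rounds.

**Lemma 3.2 (Validity and duration).** *(a) If some $m$ satisfies $\mathbb E_{t-1}E_{m,t}(i)\le1$ for all $t$ and $i$, then $\mathbb P(N<\infty)\le\alpha$.*

*(b) Let $1\le v\le T$ and $\lambda^\circ=\sqrt{2/(vT)}/(1+\kappa)$. Suppose that for all $t$ and all $\lambda_i\le\lambda^\circ$,*
$$\mathbb E_{t-1}F_t(i)^{-\kappa}\le\exp\Big[-\kappa\Big\{\lambda_i\sqrt{2v/T}-\tfrac12(1+\kappa)v\lambda_i^2\Big\}\Big]. \tag{3.3}$$
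*Then $\mathbb EN\le T\{\Lambda+R(T)\}$. If the grid is replaced by the single bet $\lambda^\circ$, then $\mathbb EN\le T\Lambda+1$.*

Appendix A proves both lemmas. Only one scalar is learned, however large $M$ and $J$ are.

## 4 The Gaussian information limit with many targets

### 4.1 A finite-sample upper bound

Known variances allow fractional sampling. Interpolate the partial sums of stratum $j$ by independent simulated Brownian bridges with variance parameter $\sigma_j^2$. The result is a Brownian motion with drift $\delta_j$ and variance $\sigma_j^2$ per unit time. The procedure reads this path gradually and draws a new observation only when it enters a new unit interval.

In a round with allocation $w=w(p_t)$, read the next increment $X_j$, of duration $w_j$, from every path. Set
$$z_m=\frac{\sum_jq_j^{(m)}X_j/w_j}{\sqrt{V_m(w)}},\qquad E_{m,t}(i)=\exp(\lambda_iz_m-\lambda_i^2/2). \tag{4.1}$$
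Each round uses total duration one, so $\tau\le N+J$.

**Theorem 4.1 (Gap-free attainment).** *In the Gaussian model, this procedure has level $\alpha$. For every target set and every alternative, it certifies almost surely and, with $T=\max(T_G^*,1)$,*
$$\mathbb E\tau\le T\Big\{\big(\sqrt{\log(1/\alpha)}+\sqrt{\log(eM)}\big)^2+R(T)\Big\}+J. \tag{4.2}$$
*If $T$ is known, the version with the single bet $\sqrt{2/T}/(1+\kappa)$ has level $\alpha$ and $\mathbb E\tau\le T\Lambda+J+1$.*

Appendix B contains the proof. No assumption is made on the ratios of the gaps, the sizes of the weights, or the uniqueness of the optimal allocation. For a fixed instance with $T_G^*\ge1$, the bound is $T_G^*(L+2\sqrt{L\ell})+O(\log L)$.

### 4.2 A matching lower bound

**Theorem 4.2 (Multiplicity lower bound).** *Fix $\varepsilon>0$ and $\beta\in[0,1)$. There is $\alpha_0>0$ such that the following holds in each of the two models. For every $\alpha\le\alpha_0$ and every $M\ge1$, there are a target set with at most $M$ vertices and an alternative $P$ such that every procedure that is $(\alpha,\beta)$-valid at $P$ satisfies*
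$$\mathbb E_P\tau\ge(1-\beta-\varepsilon)\,T^*\Lambda. \tag{4.3}$$
*Under $P$ all strata have the same law, which is Gaussian with unit variance or supported on $\{-1,1\}$, according to the model. Moreover, $\Lambda\le J\le e^\Lambda$ and $J^4\le T^*\le J^5$.*

Appendix C contains the proof. As in (1.1), power is required at the single law $P$, so the procedure may be built with full knowledge of $P$. The last sentence of the theorem shows that the terms $TR(T)$ and $J$ in (4.2) are negligible on these instances.

The hard target sets overweight sparse random subsets of strata, at many levels of sparsity. A procedure can deal with any one level by sampling a suitable number of strata intensively, but it cannot afford this at every level. At a neglected level, it must wait for the least lucky of the targets.

**Corollary 4.3 (Exact worst-case price).** *Let $n^*_{\alpha,\beta}$ be the infimum of $\mathbb E_P\tau$ over procedures that are $(\alpha,\beta)$-valid at $P$. For fixed $\beta\in[0,1)$, as $\alpha\to0$ and uniformly in $M\ge1$,*
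$$\sup\frac{n^*_{\alpha,\beta}}{T_G^*}=\{1-\beta+o(1)\}\big(\sqrt{\log(1/\alpha)}+\sqrt{\log M}\big)^2. \tag{4.4}$$
*The supremum is over Gaussian instances with at most $M$ vertices and $T_G^*\ge J$. In particular, (1.1) is first-order tight over this whole class if and only if $\log M=o(\log(1/\alpha))$.*

The condition $T_G^*\ge J$ makes the cost of visiting each stratum once negligible. For $M\approx1/\alpha$ and $\beta=0$, the worst-case cost is $4T^*L$, while (1.1) gives $T^*L$.

## 5 Bounded outcomes with unknown variances

Fix $\varepsilon\in(0,1/8]$ and $\sigma_0\in(0,1]$. We use the range factor and range-minimizing proposal of Hait (2026),
$$C_{\mathcal Q}=\sum_j\max_mq_j^{(m)}\le\min(J,M),\qquad u_j=\max_mq_j^{(m)}/C_{\mathcal Q}.$$
Put
$$b=\frac{3C_{\mathcal Q}}{\varepsilon\sigma_0},\qquad k=\Big\lceil\frac2{\varepsilon^2\sigma_0^4}\log\frac{4J}{\varepsilon\sigma_0^4}\Big\rceil .$$
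Take $k$ pilot observations from each stratum. Let $\eta_j$ be their mean, and let $s_j^2$ be the larger of $\sigma_0^2$ and their empirical variance with divisor $k$. Define $\widehat V_m$ by (2.1) with $s_j$ in place of $\sigma_j$, and use it in (3.1).

In a round with $w=w(p_t)$, draw one stratum $A$ from $\pi=(1-\varepsilon)w+\varepsilon u$ and observe its outcome $D$. Set
$$y_m=\frac{q^{(m)}\cdot\eta+q_A^{(m)}(D-\eta_A)/\pi_A}{\sqrt{\widehat V_m(w)}},\qquad E_{m,t}(i)=1+\min\{\lambda_i,1/(2b)\}\,y_m. \tag{5.1}$$

**Theorem 5.1 (Bounded-data attainment).** *This procedure has level $\alpha$ over all laws on $[-1,1]$. At every alternative with $\min_j\sigma_j\ge\sigma_0$, it certifies almost surely and*
$$\mathbb E\tau\le(1+C\varepsilon)\,T_\varepsilon\{\Lambda+CR(T_\varepsilon)\}+Jk,\qquad T_\varepsilon=\max\{T^*_{\rm KL},\,2b^2/\varepsilon^2\}. \tag{5.2}$$

Appendix D contains the proof. The variance floor affects efficiency only. Once $T^*_{\rm KL}\ge2b^2/\varepsilon^2$, the leading term is $(1+C\varepsilon)T^*_{\rm KL}\Lambda$. For fixed $\varepsilon$, $\sigma_0=1/2$ and small $\alpha$, this includes the bounded instances of Theorem 4.2, on which the other terms are negligible. The factor $\Lambda$ is therefore sharp in the nonparametric model as well.

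## 6 Relation to pure exploration, scheduling, and coding

### 6.1 Sequential design and pure exploration

Characteristic times go back to Chernoff (1959) and Garivier and Kaufmann (2016). Juneja and Krishnasamy (2019) study half-space and related partition problems. Degenne and Serré (2026) determine first-order rates in very general models. These results fix the instance as $\alpha\to0$. The finite-confidence analyses of Degenne, Koolen, and Ménard (2019) and Poiani, Bernasconi, and Celli (2025) keep the optimal leading constant, but their remainders contain $T^*$ multiplied by powers of the number of arms. In (4.2), the number of strata is simply added.

The closest results on multiplicity are those of Chen et al. (2017). For best-set identification among $M$ sets with smallest gap $\Delta$, they prove an upper bound of order
$$T^*\{L+\log(1/\Delta)(\log M+\log\log(1/\Delta))\}$$
and a worst-case lower bound of order $T^*(L+\log M)$. The existence of a $\log M$ cost is thus due to them. Related upper bounds for linear bandits appear in Fiez et al. (2019) and, in terms of Gaussian widths, in Katz-Samuels et al. (2020). For target-set certification, the present results have no factor $\log(1/\Delta)$, identify the exact function of $L$ and $\log M$, and establish the cost at a single known alternative.

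### 6.2 Origins of the techniques

Rule (3.1) and the optimality condition behind Lemma 3.1 are those of proportional fairness (Kelly, Maulloo, and Tan 1998). Im, Kulkarni, and Munagala (2018) use that principle to schedule jobs of unknown size. Kartik, Nayyar, and Mitra (2022) steer experiments among known simple hypotheses with powers of likelihood ratios. Learning the bet by a mixture follows Vovk (1990) and Cover (1991).

Combining standardized stagewise statistics is the inverse-normal method of Lehmacher and Wassmer (1999). Splitting a Gaussian observation is a form of data thinning (Neufeld et al. 2024). The numerator in (5.1) is the doubly robust score of Waudby-Smith et al. (2024), as specialized to strata by Hait (2026).

The square-root form of $\Lambda$ is familiar from error exponents for orthogonal signaling (Gallager 1968). Choosing one random codebook that works for all possible observations follows the idea of strong soft covering (Goldfeld, Cuff, and Permuter 2016).

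## 7 Limitations and extensions

Corollary 4.3 is a worst-case statement over target sets. Particular sets can be cheaper, and width-based bounds can be smaller than (4.2) when the targets are highly correlated. For fixed $M$, we do not claim that the coefficient of $\sqrt L$ in (4.2) is optimal.

Theorem 5.1 matches the $\mathrm{KL}_{\inf}$ constant only for weak signals and variances bounded below. It does not give the exact constant at a fixed strong alternative, and its pilot size has not been optimized.

## 8 Conclusion

An intersection–union test needs no multiplicity adjustment to be valid, but its sample size can still depend on the number of targets. In the worst case, $\log(1/\alpha)$ in the information bound must be replaced by $(\sqrt{\log(1/\alpha)}+\sqrt{\log M})^2$. A proportionally fair design, weighted toward the targets with the least evidence, pays no more than this to first order.

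# Appendix

## A Proofs of the allocation and duration lemmas

**Proof of Lemma 3.1.** By Cauchy–Schwarz,
$$\frac1{V_m(w)}=\min\Big\{\sum_jw_jh_j^2/\sigma_j^2:\ q^{(m)}\cdot h=1\Big\}.$$
Hence $1/V_m$ is concave and upper semicontinuous, so (3.1) is convex and has a solution $w$. For any $w'$ and $s\in(0,1)$, concavity and optimality give
$$\sum_mp_m\log\Big\{1-s+s\frac{V_m(w)}{V_m(w')}\Big\}\le\sum_mp_m\log\frac{V_m(w)}{V_m((1-s)w+sw')}\le0 .$$
Dividing by $s$ and letting $s\downarrow0$ yields $\sum_mp_mV_m(w)/V_m(w')\le1$. Take $w'$ optimal in (2.1), so that $V_m(w')\le T_G^*g_m^2/2$ for every $m$. This gives (3.2). $\square$

**Proof of Lemma 3.2.** (a) The weights $\nu_t$ are predictable, so $W_{m,t}$ is a nonnegative supermartingale. Ville's inequality gives the claim.

(b) Let $\Phi_t=(\sum_mW_{m,t}^{-\kappa})^{-1/\kappa}$. Then $\Phi_t\le\min_mW_{m,t}$ and $\Phi_0=M^{-1/\kappa}$. A weighted power mean of order $-\kappa$ is concave on the positive orthant. Therefore
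$$\frac{\Phi_t}{\Phi_{t-1}}=\Big[\sum_mp_{m,t}\Big\{\sum_i\nu_t(i)E_{m,t}(i)\Big\}^{-\kappa}\Big]^{-1/\kappa}\ge\sum_i\nu_t(i)F_t(i).$$
The product of the right sides telescopes to $\sum_i\nu_i\prod_{s\le t}F_s(i)$. So for every $i$,
$$\Phi_t\ge M^{-1/\kappa}\nu_i\prod_{s\le t}F_s(i).$$

Fix $i$ with $\lambda_i\le\lambda^\circ$. The expression in braces in (3.3) equals
$$\gamma=\frac{1-(1-\lambda_i/\lambda^\circ)^2}{(1+\kappa)T}.$$
Iterating (3.3) gives $\mathbb E\prod_{s\le t}F_s(i)^{-\kappa}\le e^{-\kappa\gamma t}$. On $\{N>t\}$ we have $\Phi_t<e^L$, so Markov's inequality gives
$$\mathbb P(N>t)\le M\exp[\kappa\{L+\log(1/\nu_i)-\gamma t\}].$$
Bound this also by one, and compare the sum over $t\ge0$ with an integral:
$$\mathbb EN\le1+\frac{L+\ell/\kappa+\log(1/\nu_i)}{\gamma}. \tag{A.1}$$
For the single bet $\lambda^\circ$, the right side is $1+T\Lambda$.

For the grid, take $i=\lceil\sqrt\Lambda\log(2/\lambda^\circ)\rceil$. Then $0\le1-\lambda_i/\lambda^\circ\le\Lambda^{-1/2}$. Also $2/\lambda^\circ=(1+\kappa)\sqrt{2vT}\le T\Lambda$. Since $\Lambda\ge4$,
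$$\log(1/\nu_i)\le\log\big[\sqrt\Lambda\{2+\log(T\Lambda)\}^2\big]\le\tfrac12\log\Lambda+2\log\log(T\Lambda)+2 .$$
Insert these bounds in (A.1), and use $(1-1/\Lambda)^{-1}\le4/3$ and $\Lambda/(1-1/\Lambda)\le\Lambda+4/3$. The result is $\mathbb EN\le T\{\Lambda+R(T)\}$. $\square$

## B Proof of the Gaussian upper bound

Given the earlier rounds, the unread increments of the paths are independent Brownian increments. Thus $z_m$ is conditionally $N(\mu_m,1)$, with $\mu_m=g_m/\sqrt{V_m(w)}$. Under a null law some fixed $m$ has $g_m\le0$, and then $\mathbb E_{t-1}E_{m,t}(i)=e^{\lambda_i\mu_m}\le1$. Lemma 3.2(a) gives level $\alpha$.

Under an alternative, write $\lambda=\lambda_i$. Then
$$\mathbb E_{t-1}F_t(i)^{-\kappa}=e^{\kappa(1+\kappa)\lambda^2/2}\sum_mp_{m,t}e^{-\kappa\lambda\mu_m}. \tag{B.1}$$
For $x\in[0,2]$ and $y>0$, the inequality $\log y\le y-1$ and the weighted arithmetic–geometric mean inequality give
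$$e^{-x(y-1)}\le(y^{-2})^{x/2}\le1-\frac x2+\frac x2\,y^{-2}. \tag{B.2}$$
Let $\bar\mu=\sqrt{2/T}$ and $\lambda\le\bar\mu/(1+\kappa)$. Apply (B.2) with $y=\mu_m/\bar\mu$ and $x=\kappa\lambda\bar\mu$, which is at most $2/T\le2$. By Lemma 3.1, the $p_t$-average of $y^{-2}$ is at most one. Therefore
$$\sum_mp_{m,t}e^{-\kappa\lambda\mu_m}\le e^{-\kappa\lambda\bar\mu}.$$
With (B.1), this is (3.3) for $v=1$. Lemma 3.2(b) and $\tau\le N+J$ prove Theorem 4.1. $\square$

## C Proof of the multiplicity lower bound and its corollary

Fix a small $\varepsilon>0$. It suffices to prove (4.3) with $C\sqrt\varepsilon$ in place of $\varepsilon$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $M$ and in the procedure.

We take $g=J^{-2}$. Every stratum has law $N(g,1)$ in the Gaussian model, and the law on $\{-1,1\}$ with mean $\tanh g$ in the bounded model. In both cases,
$$g^{-2}\le T^*\le\frac2{\tanh^2g}\,\max_mJ\sum_j(q_j^{(m)})^2. \tag{C.1}$$
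For the first inequality, use the null in the same family with all means zero. For the second, use the uniform allocation, together with Pinsker's inequality in the bounded model.

If $\ell<\varepsilon L$, take $J=\lceil\Lambda\rceil$ and the single uniform target. Then $\Lambda\le(1+\sqrt\varepsilon)^2L$, and the claim follows from (1.1) and $\operatorname{kl}(1-\beta,\alpha)\ge(1-\beta)L-\log2$. Assume from now on that $\ell\ge\varepsilon L$.

### C.1 Construction of the target set

Put
$$K=\Big\lceil\frac{20\Lambda}{\varepsilon^5L}\Big\rceil,\qquad J=\lceil2^K\Lambda^4\rceil,\qquad M'=\lfloor M/K\rfloor,\qquad \rho_r=2^{-r}\Lambda^{-2}\quad(1\le r\le K).$$
Since $\Lambda\le(1+\varepsilon^{-1/2})^2\ell$, both $K$ and $\log J$ are $o(\ell)$. For large $L$ we therefore have $J\le e^\Lambda$ and
$$U:=\frac{\alpha M'}{16J^2}\ge\alpha e^{(1-\varepsilon)\ell}. \tag{C.2}$$

Identify subsets of the strata with points of $\{0,1\}^J$. Let $\Pi_r$ be the law of the random set that contains each stratum independently with probability $\rho_r$. We claim that for each $r$ there are sets $S_{r,1},\dots,S_{r,M'}$, each of size at least $(1-\varepsilon)\rho_rJ$, such that every half-space $\mathcal H$ satisfies
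$$\Pi_r(\mathcal H)\le\frac2{M'}\sum_{a=1}^{M'}\mathbf 1\{S_{r,a}\in\mathcal H\}+\frac{16J^2}{M'}. \tag{C.3}$$

To see this, draw the sets independently from $\Pi_r$. Since $\rho_rJ\ge\Lambda^2$, Chernoff's bound shows that the size condition fails with probability at most $Me^{-\varepsilon^2\Lambda^2/2}=o(1)$. Inequality (C.3) is trivial unless $\Pi_r(\mathcal H)>16J^2/M'$. In that case it fails with probability at most $e^{-M'\Pi_r(\mathcal H)/8}\le e^{-2J^2}$. For $J\ge2$, half-spaces cut out at most $2^{J^2}$ subsets of $\{0,1\}^J$ (Cover 1965). A union bound proves the claim.

Let $c_r=\sqrt{\rho_r/\varepsilon}$, which is at most one for large $L$, and let $\Delta_r=(1+\varepsilon)g/c_r$. To each $S=S_{r,a}$ attach the target and the vector
$$q^{r,a}=(1-c_r)\frac{\mathbf 1}J+c_r\frac{\mathbf 1_S}{|S|},\qquad d^{r,a}=g\mathbf 1-\Delta_r\mathbf 1_S .$$
There are at most $M$ targets. Each puts mass at least $c_r$ on its set, so $q^{r,a}\cdot d^{r,a}\le-\varepsilon g$. Since $\Delta_r\le2/J\to0$, the coordinatewise hyperbolic tangent likewise satisfies $q^{r,a}\cdot\tanh d^{r,a}\le-\{\varepsilon-o(1)\}g$. So $d^{r,a}$ and $\tanh d^{r,a}$ are null mean vectors. Moreover,
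$$J\sum_j(q_j^{r,a})^2=1-c_r^2+\frac{c_r^2J}{|S|}\le1+\frac1{\varepsilon(1-\varepsilon)} .$$
With (C.1), this gives $J^4\le T^*\le J^5$ for large $L$. The product $\rho_r\Delta_r^2=\varepsilon(1+\varepsilon)^2g^2$ does not depend on $r$. Define
$$I=(1-8\varepsilon)\Lambda,\qquad n=\frac{2I}{\rho_r\Delta_r^2}.$$
Then (C.1) also gives
$$n\ge(1-C\varepsilon)T^*\Lambda. \tag{C.4}$$

### C.2 A common Brownian experiment

Give each stratum an independent Brownian motion with unit variance and drift $d_j$, and run one motion at a time. Running it for unit time produces a $N(d_j,1)$ observation. Running it until it has moved by $1$ in either direction produces a $\pm1$ observation with mean $\tanh d_j$. A level-$\alpha$ procedure in either model thus becomes a procedure in this experiment, and it certifies with probability at most $\alpha$ under each drift $d^{r,a}$.

Let $\mathbb P$ correspond to the drift $g\mathbf 1$. Halt the procedure at total Brownian time $n$ if it is still running. Let $\mathcal A$ be the event that it has certified by then. We shall prove
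$$\mathbb P(\mathcal A)\le\varepsilon+o(1). \tag{C.5}$$

Let $N_j$ be the time spent on stratum $j$. Let $B_j(s)$ be $gs$ minus the path of that stratum, a standard Brownian motion under $\mathbb P$. In global time, the observed parts of the $B_j$ are orthogonal continuous martingales whose quadratic variations sum to at most $n$.

### C.3 Selecting a neglected scale

Put $\zeta_j=\max\{N_j,\sup_{s\le N_j}B_j(s)^2\}$. Doob's inequality gives $\mathbb E\sum_j\zeta_j\le5n$. Call $j$ *heavy* at scale $r$ if $\zeta_j\ge\varepsilon^2/\Delta_r^2$, and let $H_r$ be the number of such strata. The thresholds form a geometric sequence with ratio $1/2$, so
$$\sum_r\frac{\varepsilon^2}{\Delta_r^2}H_r\le2\sum_j\zeta_j .$$
Hence some deterministic $r$ satisfies
$$\rho_r\,\mathbb EH_r\le\frac{10n\rho_r\Delta_r^2}{K\varepsilon^2}=\frac{20I}{K\varepsilon^2}\le\varepsilon^3L .$$
Fix this $r$ and drop the subscript. Let $\mathcal E=\mathcal A\cap\{\rho H\le\varepsilon^2L\}$. By Markov's inequality, $\mathbb P(\mathcal A)\le\mathbb P(\mathcal E)+\varepsilon$.

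The likelihood ratio of the drift $g\mathbf 1-\Delta\mathbf 1_S$ with respect to $\mathbb P$ is
$$\mathcal L_S=\exp\sum_{j\in S}\{\Delta B_j(N_j)-\Delta^2N_j/2\}.$$
For every realization of the data and every $x>0$, the set $\{S:\mathcal L_S>x\}$ is cut out by a half-space. Integrate (C.3) over $x\in(0,U)$, and use the level constraints $\mathbb E[\mathbf 1_{\mathcal A}\mathcal L_{S_{r,a}}]\le\alpha$. This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_S\Pi(S)\min(\mathcal L_S,U)\Big]\le2\alpha+\frac{16J^2U}{M'}=3\alpha. \tag{C.6}$$

### C.4 An intermediate law

Truncate each path at
$$N_j'=\min\big\{N_j,\ \varepsilon^2/\Delta^2,\ \inf\{s:\Delta|B_j(s)|=\varepsilon\}\big\}.$$
If $j$ is not heavy, then $N_j'=N_j$. Put $x_j=\Delta B_j(N_j')$ and $t_j=\Delta^2N_j'$, so that $|x_j|\le\varepsilon$ and $t_j\le\varepsilon^2$. Let $\theta=\sqrt{\ell/\Lambda}$, so that $1-\theta=\sqrt{L/\Lambda}$. With $a_j(s)=sx_j-s^2t_j/2$, define
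$$Y_1(S)=\sum_{j\in S}a_j(\theta),\qquad Y_2(S)=\sum_{j\in S}\{a_j(\theta)-a_j(1)\}.$$
Each summand is at most $2\varepsilon$ in absolute value. If $S$ contains no heavy stratum, then $\mathcal L_S=e^{Y_1(S)-Y_2(S)}$.

Let $\widetilde{\mathbb P}$ be the law of the pair $(S,\text{data})$ with density $e^{Y_1(S)}$ relative to $\Pi\otimes\mathbb P$. This is a probability law, because for each $S$ the density is the terminal value of a bounded exponential martingale. Write $f_j=e^{a_j(\theta)}\le e^\varepsilon$. We need three properties.

*The data marginal is close to $\mathbb P$.* Its density is $Z=\prod_j(1-\rho+\rho f_j)$, and
$$\log Z\ge\rho\sum_j(f_j-1)-\rho^2\sum_j(f_j-1)^2 .$$
Under $\mathbb P$, the $f_j-1$ are terminal values of orthogonal mean-zero martingales with total quadratic variation at most $e^{2\varepsilon}\Delta^2n$. Since $\rho^2\Delta^2n=2\rho I\le2/\Lambda$, both terms on the right tend to zero in probability. Thus $\mathbb P(Z<1/2)=o(1)$, and
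$$\mathbb P(\mathcal E)\le2\widetilde{\mathbb P}(\mathcal E)+o(1). \tag{C.7}$$

*The conditional law of $S$ is a product.* Given the data, strata belong to $S$ independently, with probabilities $\rho f_j/(1-\rho+\rho f_j)\le e^\varepsilon\rho$. On $\mathcal E$, the conditional probability that $S$ contains no heavy stratum is at least $e^{-2\rho H}\ge e^{-2\varepsilon^2L}$. Let $S'$ be $S$ with its heavy strata removed. By independence, conditioning $S$ on having no heavy stratum gives the conditional law of $S'$. Restricting the sum in (C.6) to sets with no heavy stratum therefore gives
$$3\alpha\ge e^{-2\varepsilon^2L}\,\widetilde{\mathbb E}\big[\mathbf 1_{\mathcal E}\min\{e^{-Y_2(S')},\,Ue^{-Y_1(S')}\}\big]. \tag{C.8}$$

*Both exponents are bounded with high probability.* Put $t_S=\sum_{j\in S}t_j$ and $G=\sum_{j\in S}(x_j-\theta t_j)$. Direct expansion gives
$$Y_1(S)=\theta G+\tfrac12\theta^2t_S,\qquad Y_2(S)=-(1-\theta)G+\tfrac12(1-\theta)^2t_S .$$
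Given the data, $t_S$ has mean and variance at most $e^\varepsilon\rho\Delta^2n=2e^\varepsilon I$. Given $S$, Girsanov's theorem makes $G$ the terminal value of a martingale with quadratic variation $t_S$. Hence $\widetilde{\mathbb E}G^2\le2e^\varepsilon I$. On $\mathcal E$, the count $|S\setminus S'|$ has conditional mean and variance at most $e^\varepsilon\varepsilon^2L$. By Chebyshev's inequality, the following hold on $\mathcal E$ outside an event of $\widetilde{\mathbb P}$-probability $o(1)$:
$$t_S\le2(1+2\varepsilon)I,\qquad |G|\le\varepsilon^2\sqrt{L\Lambda},\qquad |S\setminus S'|\le2\varepsilon^2L .$$
Then $t_S/2\le(1-6\varepsilon)\Lambda$. Because $\ell\ge\varepsilon L$, we also have $\theta|G|\le\varepsilon\ell$ and $(1-\theta)|G|\le\varepsilon L$. Passing from $S$ to $S'$ changes each exponent by at most $4\varepsilon^3L\le\varepsilon\min(L,\ell)$. Consequently
$$Y_1(S')\le(1-4\varepsilon)\ell,\qquad Y_2(S')\le(1-4\varepsilon)L .$$

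By (C.2), the minimum in (C.8) is then at least $\alpha e^{3\varepsilon^2L}$. It follows that $\widetilde{\mathbb P}(\mathcal E)\le3e^{-\varepsilon^2L}+o(1)$. With (C.7), this proves (C.5).

### C.5 Completion of the proofs

In the Gaussian model, $\lfloor(1-\varepsilon)n\rfloor$ observations take Brownian time at most $n$. In the bounded model the same holds with probability $1-o(1)$, since under $\mathbb P$ the durations are i.i.d. with mean $\tanh(g)/g\le1$ and bounded variance. By (C.5) and the power requirement, $\tau>(1-\varepsilon)n$ with probability at least $1-\beta-\varepsilon-o(1)$. Now (C.4) gives $\mathbb E_P\tau\ge(1-\beta-C\varepsilon)T^*\Lambda$, which proves Theorem 4.2. $\square$

For Corollary 4.3, the lower bound is Theorem 4.2. For the upper bound, stop at once without certifying with probability $\beta$, and otherwise run the single-bet procedure of Theorem 4.1. When $T_G^*\ge J$, the expected cost is at most $(1-\beta)T_G^*(\Lambda+2)$. Finally, $0\le\sqrt\ell-\sqrt{\log M}\le1$, so $\Lambda\sim(\sqrt L+\sqrt{\log M})^2$ uniformly in $M$. $\square$

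## D Proof of the bounded-data theorem

**Validity.** By Cauchy–Schwarz, $\widehat V_m(w)\ge(\sum_jq_j^{(m)}s_j)^2\ge\sigma_0^2$. Also $q_j^{(m)}/\pi_j\le C_{\mathcal Q}/\varepsilon$. Hence $|y_m|\le b$, and all factors are at least $1/2$. The conditional mean of $y_m$ is $\mu_m=g_m/\widehat V_m(w)^{1/2}$. Lemma 3.2(a) gives level $\alpha$.

**Duration given the pilot.** Let $\widehat T$ be the quantity (2.1) computed with the variances $s_j^2$ and the true gaps. Put
$$\vartheta=\max\Big\{1,\ \max_j\frac{\sigma_j^2+(\delta_j-\eta_j)^2}{s_j^2}\Big\},\qquad v=\frac\vartheta{1-3\varepsilon},\qquad T=\max\Big\{\frac{v\widehat T}{(1-\varepsilon)^2},\ \frac{2b^2}{\varepsilon^2}\Big\}.$$
Then $\vartheta\le4/\sigma_0^2$ and $1\le v\le T$. Since $\pi\ge(1-\varepsilon)w$ and $0<\mu_m\le b$,
$$\mathbb E_{t-1}y_m^2\le\mu_m^2+\frac\vartheta{1-\varepsilon}\le b\mu_m+\frac\vartheta{1-\varepsilon}.$$

Let $\lambda=\lambda_i\le\lambda^\circ$. Then $(1+\kappa)\lambda b\le\varepsilon$, so the cap in (5.1) is inactive. For $|x|\le\lambda b$, Bernoulli's inequality gives $(1+x)^{-\kappa-2}\le(1-2\varepsilon)^{-1}$. Taylor's theorem therefore yields
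$$\begin{aligned}\mathbb E_{t-1}(1+\lambda y_m)^{-\kappa}&\le1-\kappa\lambda\mu_m+\frac{\kappa(1+\kappa)\lambda^2}{2(1-2\varepsilon)}\,\mathbb E_{t-1}y_m^2\\&\le1-\kappa\big\{(1-\varepsilon)\lambda\mu_m-\tfrac12(1+\kappa)v\lambda^2\big\}.\end{aligned}$$
Lemma 3.1 and Jensen's inequality give
$$(1-\varepsilon)\sum_mp_{m,t}\mu_m\ge(1-\varepsilon)\sqrt{2/\widehat T}\ge\sqrt{2v/T}.$$
Averaging over $m$ and using $1-x\le e^{-x}$ proves (3.3). Hence
$$\mathbb E(N\mid\text{pilot})\le T\{\Lambda+R(T)\}. \tag{D.1}$$

**Comparison of characteristic times.** Let $T_G^*$ be (2.1) computed with the true means and variances. We show that
$$T_G^*\le(1-\varepsilon)^{-2}T_\varepsilon. \tag{D.2}$$
This is immediate if $T_G^*\le2b^2/\varepsilon^2$, so assume otherwise. For any $w$, put $w'=(1-\varepsilon)w+\varepsilon u$. Some $m$ has $g_m^2/V_m(w')\le2/T_G^*$. Define
$$h_j=\frac{g_mq_j^{(m)}}{V_m(w')\,w_j'},\qquad dP_j'=\{1-h_j(D-\delta_j)\}\,dP_j .$$
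Since $V_m(w')\ge\sigma_0^2$,
$$0\le h_j\le\sqrt{2/T_G^*}\,\frac{C_{\mathcal Q}}{\varepsilon\sigma_0}\le\frac\varepsilon3 .$$
So each $P_j'$ is a probability law, with mean $\delta_j-h_j\sigma_j^2$, and the $m$th gap under $P'$ is zero. For $|x|\le\varepsilon$ we have $-\log(1-x)\le x+x^2/\{2(1-\varepsilon)\}$. Thus
$$\sum_jw_j\mathrm{KL}(P_j\Vert P_j')\le\frac{\sum_jw_j'h_j^2\sigma_j^2}{2(1-\varepsilon)^2}=\frac{g_m^2}{2(1-\varepsilon)^2V_m(w')}\le\frac1{(1-\varepsilon)^2T_G^*}.$$
Taking the supremum over $w$ in (2.2) proves (D.2).

**Averaging over the pilot.** By Hoeffding's inequality, with probability at least $1-\varepsilon\sigma_0^4$, all empirical first and second moments are within $\varepsilon\sigma_0^2$ of their true values. On this event, $|s_j^2/\sigma_j^2-1|\le3\varepsilon$ and $\vartheta\le1+C\varepsilon$. Hence $T\le(1+C\varepsilon)T_\varepsilon$ by (D.2).

For every pilot outcome, $\widehat T\le T_G^*/\sigma_0^2$ and $\vartheta\le4/\sigma_0^2$, so $T\le C\sigma_0^{-4}T_\varepsilon$. Since $\sigma_0^{-2}\le T_\varepsilon$, it also follows that $R(T)\le CR(T_\varepsilon)$. Averaging (D.1) gives
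$$\mathbb EN\le(1+C\varepsilon)T_\varepsilon\{\Lambda+CR(T_\varepsilon)\}.$$
Adding the $Jk$ pilot observations proves Theorem 5.1. $\square$
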